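\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=26mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\begin{document}
\title{Transcendence and Algebraic Independence in Elliptical Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A pursuer heads straight for an evader, at $n$ times the evader's speed. We ask whether its motion can be written in terms of known functions. When the evader runs around a non-circular ellipse, we prove that the answer is negative for every $n>0$ and every pursuit curve, including the limit cycle of a slower pursuer. No pursuit curve is algebraic, and none can be obtained, as a function of time, by solving a finite succession of algebraic equations, first-order algebraic differential equations and linear differential equations. Moreover, the coordinates of any finite number of distinct pursuers are algebraically independent over all functions so obtained. For a circle, the only exceptions are Hathaway's concentric circles. For an arbitrary closed real-analytic path, the statements on solvability and independence hold with at most countably many exceptional pursuit curves for each $n$, and there is no Liouvillian first integral. The same is true for every non-straight real-analytic arc when the speed ratios are irrational.
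\end{abstract}

\section{Introduction}\label{sec:intro}
Bouguer found the pursuit curve of an evader on a straight line in 1732 \cite{Bouguer}. The circle proved much harder. Dunoyer studied it at length in 1906 without obtaining the path (see \cite{Bernhart}), and Hathaway described it qualitatively in 1921 \cite{Hathaway}. Later treatments are also qualitative or numerical \cite{Davis,Nahin,Shekhawat}, and whether an explicit solution exists is asked in \cite[Exercise~7.1.9]{Strogatz}.

For the ellipse, Yoshihara \cite{Yoshihara} recently used the formulation of Barton and Eliezer \cite{Barton} to prove that a slower pursuer starting inside converges to a unique closed curve. For a circle this is Hathaway's concentric circle. For an ellipse, simulations show that it is not the scaled ellipse, and the curve is left unidentified. This paper shows that it is a new transcendental function, in the sense in which the solutions of the first Painlev\'e equation are new.

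Let $n>0$ be the ratio of the pursuer's speed to the evader's. Our general results use the following hypothesis.
\begin{itemize}
\item[(H)] The evader's path is regular and real-analytic. Either it is closed, or it is not straight and $n$ is irrational.
\end{itemize}
A closed path need not be convex or simple. A function of time is called \emph{explicit} if it is obtained from the evader's motion by solving finitely many algebraic equations, first-order algebraic differential equations and linear differential equations (Definition~\ref{def:explicit}). A pursuit curve is called \emph{exceptional} if it is an algebraic function of the evader's coordinates and their derivatives. We prove four results.
\begin{enumerate}
\item[(A)] Under (H), every explicit pursuit curve is exceptional, and for each $n$ there are at most countably many exceptional ones (Theorem~\ref{thm:irred}).
\item[(B)] Take finitely many distinct non-exceptional pursuit curves of one evader, with equal or different speed ratios, each satisfying (H). Their coordinates are algebraically independent over the explicit functions (Theorem~\ref{thm:indep}).
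\item[(C)] Under (H), there is no Liouvillian first integral, even with arbitrary analytic functions of time as coefficients (Theorem~\ref{thm:integral}).
\item[(D)] A non-circular ellipse has no exceptional pursuit curve for any $n>0$. A circle has only Hathaway's circle, for $n<1$ (Theorem~\ref{thm:ellipse}).
\end{enumerate}
We know of no published proof of these statements, even for the circle.

The closest precedents concern other equations. Odani \cite{Odani} proved that van der Pol's limit cycle is not algebraic. This property alone does not exclude a formula \cite{Gasull}. Nishioka \cite{Nishioka1} and Umemura \cite{Umemura} proved the analogue of (A) for the first Painlev\'e equation by excluding invariant algebraic curves, and we follow their reduction. Analogues of (B) for Painlev\'e equations are due to Nishioka \cite{Nishioka2} and to Nagloo and Pillay \cite{Nagloo}. The first step of (C) is Singer's theorem \cite{Singer} in the higher-dimensional form of Aziz, Christopher, Pantazi and Walcher \cite{Aziz}.

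Three ideas are particular to pursuit. First, an invariant algebraic curve forces the evader's unit tangent to satisfy a linear equation of Jordan--Pochhammer type. The reciprocal of the tangent is its complex conjugate and satisfies the conjugate equation, and the exponents of the two equations are almost never compatible. Second, the same incompatibility shows that continuing a pursuit curve around a movable branch point is a transcendental operation, which leads to (B). Third, for the ellipse we sum over the branches of a hypothetical algebraic solution, as in Abel's theorem, and reach a residue that vanishes only for a circle.

Section~\ref{sec:form} gives the definitions, and Section~\ref{sec:deriv} rewrites pursuit as a polynomial system. Section~\ref{sec:analysis} proves the theorems. Section~\ref{sec:examples} gives two examples outside (H).

\section{Formulation}\label{sec:form}
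Identify the plane with $\C$ and take the evader's arc length $s$ as time. A prime on a function of time denotes $d/ds$. Let $u(s)$ be the evader's position, assumed real-analytic, and put
\[
v=\bar u,\qquad \Phi=u',\qquad \sigma=v'=1/\Phi,\qquad \kappa=\Phi'/(i\Phi).
\]
A \emph{pursuit curve} is a solution $z=x+iy$ of
\[
z'=nT,\qquad T=\frac{u-z}{\rho},\qquad \rho=|u-z|>0 .
\]
With $Z=u-z$, $W=v-\bar z$ and $e^{i\zeta}=\Phi/T$, this gives
\begin{gather}
Z'=\Phi-nT,\qquad W'=\sigma-n/T,\qquad Z=\rho T,\qquad W=\rho/T,\label{eq:ZW}\\
\rho'=\cos\zeta-n,\qquad \zeta'=\kappa-\frac{\sin\zeta}{\rho}.\label{eq:polar}
\end{gather}
System \eqref{eq:polar} is the one studied in \cite{Yoshihara}.

Let $\M$ be the field of quotients of complex-valued real-analytic functions on an interval of time. We shrink the interval when convenient, which does not affect algebraic relations. Thus any finite number of algebraic functions, primitives and exponentials of elements of $\M$ may be regarded as lying in $\M$. A \emph{differential field} will mean a subfield of $\M$ that is closed under $d/ds$ and contains $i,u,v$ and the speed ratios in use. Put $K_E=\C(u,v,\Phi,\Phi',\dots)$. A pursuit curve is \emph{algebraic over} $K$ if $x$ and $y$ are, and \emph{exceptional} if it is algebraic over $K_E$.

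\begin{definition}\label{def:explicit}
An \emph{explicit extension} of a differential field is one reached by finitely many steps $K\subset K'$ of the following kinds:
\begin{enumerate}
\item[\textup{(1)}] $K'$ is a differential field, finitely generated and of transcendence degree at most one over $K$;
\item[\textup{(2)}] $K'=K(X)$ is generated by the entries of an invertible matrix $X$ with $X'=AX$, where $A$ has entries in $K$.
\end{enumerate}
A function is \emph{explicit} if it belongs to an explicit extension of $K_E$. A pursuit curve is explicit if both its coordinates are.
\end{definition}

This allows quadratures, as well as elementary, elliptic, Bessel and hypergeometric functions of functions already obtained. Using the evader's tangent angle as the variable, as in \cite{Yoshihara}, gives the same class, since the two derivations differ by a factor in $K_E$.

\begin{definition}
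A locally defined analytic function $H(s,x,y)$ is \emph{Liouvillian} if it lies in a field obtained from $\M(x,y)$ by finitely many adjunctions of elements $t$, each of which is algebraic or satisfies $dt=\theta$ or $dt=t\theta$ for a closed $1$-form $\theta$ over the preceding field. It is a \emph{first integral} if it is non-constant and is constant along pursuit curves.
\end{definition}

For the ellipse with semi-axes $a\ge b>0$, put $p=(a+b)/2$ and $q=(a-b)/2$. Then, with $|\lambda|=1$,
\begin{equation}\label{eq:ellipse}
u=p\lambda+\frac q\lambda,\quad v=q\lambda+\frac p\lambda,\quad ds=\frac{Y\,d\lambda}{\lambda^2},\quad \Phi=\frac{p\lambda^2-q}{Y},\quad Y^2=(p\lambda^2-q)(q\lambda^2-p).
\end{equation}

\section{Derivation of the Polynomial System}\label{sec:deriv}
\subsection{Square-root coordinates}
As in Levi-Civita's regularization of the Kepler problem, write $Z=\alpha^2$ and $W=\beta^2$, with $\rho=\alpha\beta$ and $T=\alpha/\beta$. We treat $\alpha,\beta$ as independent complex variables. By \eqref{eq:ZW}, differentiation along solutions is $\delta=D/(2\alpha\beta)$, where
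\begin{equation}\label{eq:D}
D=2\alpha\beta\,\partial_s+(\Phi\beta-n\alpha)\,\partial_\alpha+(\sigma\alpha-n\beta)\,\partial_\beta .
\end{equation}
Reflecting the path exchanges $u$ with $v$ and $\alpha$ with $\beta$. Statements about $\beta$ therefore have counterparts for $\alpha$.

\begin{lemma}[no poles]\label{lem:poles}
Let $\Phi,Z,W,T$ be nonzero Puiseux series in $s-s_0$ satisfying \eqref{eq:ZW}, and let the order of $\Phi$ lie in $(-1,1)$. Then $Z$ and $W$ have order at least zero.
\end{lemma}
\begin{proof}
If $Z$ has order $-k<0$, then $T$ has order $-k-1$ and $W=Z/T^2$ has order $k+2$. Hence $\sigma=W'+n/T$ has order at least $k+1>1$, a contradiction. The argument for $W$ is symmetric.
\end{proof}

\subsection{Darboux polynomials}
A \emph{Darboux polynomial} is a polynomial $G\in\M[\alpha,\beta]$ of positive degree that divides $DG$. Its zero set is an algebraic curve of complex pursuers that stays algebraic as they move.

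\begin{lemma}[normal form]\label{lem:normal}
If a Darboux polynomial exists, there is one, $G=\sum g_{kl}\alpha^k\beta^l$, with only terms of even total degree, such that $g_{kl}=\overline{g_{lk}}$ and $DG=\Lambda G$ for a real constant $\Lambda$. Its lowest homogeneous part, of degree $m=m_++m_-$, satisfies
\begin{equation}\label{eq:lowest}
G_m=g(s)(\alpha+\Phi\beta)^{m_+}(\alpha-\Phi\beta)^{m_-},\qquad \Lambda=m_+-m_--nm .
\end{equation}
\end{lemma}
\begin{proof}
The operator $D$ raises the degree in each of $\alpha,\beta$ by at most one, so $DG/G$ is a combination of $1,\alpha,\beta,\alpha\beta$. Replacing $G$ by $G(\alpha,\beta)G(-\alpha,-\beta)$ removes the terms in $\alpha$ and $\beta$. Multiplying $G$ by a function of $s$ removes the term in $\alpha\beta$. Now $DG=\Lambda G$ with $\Lambda\in\M$.

The lowest homogeneous part of $G$ is an eigenvector of $D-2\alpha\beta\partial_s$. This derivation multiplies $\alpha\pm\Phi\beta$ by $\pm1-n$, and its eigenvalues in each degree are distinct. This proves \eqref{eq:lowest}, so $\Lambda$ is a real constant. Finally, multiply $G$ by $\sum\overline{g_{lk}}\alpha^k\beta^l$, which satisfies the same equation, and apply the argument for \eqref{eq:lowest} to the product.
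\end{proof}

In coefficients, $DG=\Lambda G$ reads
\begin{equation}\label{eq:rec}
2g'_{k-1,l-1}+(k+1)\Phi g_{k+1,l-1}+(l+1)\sigma g_{k-1,l+1}=\bigl(\Lambda+n(k+l)\bigr)g_{kl},
\end{equation}
where coefficients with a negative index are zero. The coefficients of top degree are thus constant, and the others are obtained from them by successive integrations. Consequently $G$ extends analytically along the whole path, and the solutions of bounded degree form a finite-dimensional space over $\C$.

\subsection{The two leading coefficients}
Put $\Delta=2\alpha\partial_s+\Phi\partial_\alpha$, and regard $z=u-\alpha^2$ as an element of $\M[\alpha]$. Then $\Delta z=0$.

\begin{lemma}\label{lem:leading}
Let $G\in\M[\alpha,\beta]$ have degree $M\ge1$ in $\beta$, and suppose that $DG-\Lambda G$ has degree less than $M$ in $\beta$, where $\Lambda$ is constant. Then the coefficient of $\beta^M$ in $G$ is $f(z)$ for some $f\in\C[z]$, and the coefficient $h$ of $\beta^{M-1}$ satisfies
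\begin{equation}\label{eq:second}
\Delta h=(\Lambda+nM)f(z)-2n\alpha^2f'(z).
\end{equation}
\end{lemma}
\begin{proof}
We have $D=\beta\Delta-n(\alpha\partial_\alpha+\beta\partial_\beta)+\sigma\alpha\partial_\beta$. The terms in $\beta^{M+1}$ show that the leading coefficient is annihilated by $\Delta$, and then so are its even and odd parts in $\alpha$. A nonzero odd polynomial is not annihilated, as its lowest term shows. An even one in the kernel has constant leading coefficient, so it lies in $\C[z]$ by induction on the degree. The terms in $\beta^M$ give \eqref{eq:second}.
\end{proof}

\section{Analysis of the Polynomial System}\label{sec:analysis}
\subsection{A linear equation for the evader's tangent}

\begin{lemma}[rigidity of the path]\label{lem:key}
Let $f\in\C[z]$ be nonzero of degree $F$, let $\gamma\in\mathbb R$, and suppose that
\begin{equation}\label{eq:key}
\Delta h=f(z)+2\gamma\alpha^2f'(z)\qquad\text{for some }h\in\M[\alpha].
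\end{equation}
If $F\gamma<1/2$, the path is straight. If $F\gamma=1/2$ or $\gamma$ is irrational, the path is straight or circular.
\end{lemma}
\begin{proof}
\textbf{Step 1: the equation.} Use $u$ as a local complex variable in place of $s$, and write $(c)_j=c(c+1)\cdots(c+j-1)$. We may take $h=\sum h_j\alpha^{2j+1}$ odd. Put $b_j=2(-1)^j(\frac12)_{j+1}h_j$ and $b_{-1}=0$. Expanding $f(u-\alpha^2)$ by Taylor's formula turns \eqref{eq:key} into
\[
b_j-\frac{db_{j-1}}{du}=\frac{(\frac12)_j}{j!}(1-2\gamma j)f^{(j)}(u)\,\sigma .
\]
Choose $N>F$ with $b_N=0$. Eliminating the $b_j$ gives
\begin{equation}\label{eq:poch}
\sum_{j=0}^F\frac{(\frac12)_j}{j!}(1-2\gamma j)\frac{d^{N-j}}{du^{N-j}}\bigl(f^{(j)}\sigma\bigr)=0,
\end{equation}
a linear equation with leading coefficient $f(u)$. For $z_0\in\C$, put $t=u-z_0$ and $f=\sum f_kt^k$. By Vandermonde's identity,
\[
\sum_j\binom kj(\tfrac12)_j(e+1)_{k-j}(1-2\gamma j)=(e+\tfrac52)_{k-1}(e+\tfrac32-k\gamma)\qquad(k\ge1).
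\]
Testing on the powers $t^e$, we see that \eqref{eq:poch} is equivalent to $\sum_kf_kt^k\chi_k(t\,d/dt)\sigma=0$, where $\chi_0(e)=e(e-1)\cdots(e-N+1)$ and
\[
\chi_k(e)=e(e-1)\cdots(e-N+k+1)\,(e+\tfrac52)_{k-1}\,(e+\tfrac32-k\gamma)\qquad(k\ge1).
\]
All singular points are therefore regular. At a root of $f$ of multiplicity $k$, the exponents are
\begin{equation}\label{eq:exponents}
0,1,\dots,N-k-1;\qquad -\tfrac32-j\ \ (1\le j<k);\qquad k\gamma-\tfrac32 .
\end{equation}
The growth exponents at infinity are given by the same list with $k=F$. All exponents are real. By Frobenius' theory \cite{Ince}, each nonzero solution is asymptotic, in sectors, to a nonzero multiple of $t^e(\log t)^l$ with $e$ an exponent. We call $e$ its \emph{leading exponent}.

Under our hypotheses, $k\gamma-\frac32$ is either at most $-1$ or irrational. In the recurrence for a power series solution, the first $N-k$ coefficients are then free and the others are determined. So the first group in \eqref{eq:exponents} belongs to $N-k$ holomorphic solutions.

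\textbf{Step 2: reciprocity.} Let $\tau(v)$ be $\Phi$ expressed as a function of $v$. Since the path is real, $\tau(v)=\overline{\sigma(\bar v)}$. Hence $\tau$ satisfies \eqref{eq:poch} with the coefficients of $f$ conjugated, and this equation has the same lists of exponents. Also
\begin{equation}\label{eq:recip}
\frac{dv}{du}=\sigma^2,\qquad \tau(v(u))\,\sigma(u)=1 .
\end{equation}
If $\sigma$ is entire, so is $\tau$. Then $v(u)$ is entire with an entire inverse, hence affine, and the path is straight.

Otherwise, let $z_0$ be a singular point of $\sigma$ on the boundary of a disc of convergence. It is a root of $f$, say of multiplicity $k$. Approach it along the radius, with small detours around the isolated points where $v(u)$ is a singular point of the conjugate equation. The relations \eqref{eq:recip} persist.

Let $e$ be the leading exponent of $\sigma$ at $z_0$, and put $\xi=2e+1$. By \eqref{eq:exponents} and the hypotheses, $\xi\ne0$. Up to an additive constant, $v$ behaves like $t^\xi$ times a power of $\log t$. It tends to a finite point if $\xi>0$ and to infinity if $\xi<0$. The leading exponent of $\tau$ there is $e^*=-e/\xi$, so
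\begin{equation}\label{eq:product}
(2e+1)(2e^*+1)=1 .
\end{equation}
Each factor in \eqref{eq:product} is an odd positive integer, an even integer at most $-4$, or a number $2k'\gamma-2$. Here $k'$ is the multiplicity of the point concerned, or $F$ at infinity.

\textbf{Step 3: the case $F\gamma\le1/2$.} Since $\sigma$ is not holomorphic at $z_0$, we have $\xi\le-1$. Thus $v\to\infty$ and $2e^*+1\in[-1,0)$. The only possibility is $\xi=-1$ and $k\gamma=F\gamma=1/2$.

Then $f$ is a multiple of $t^F$, and \eqref{eq:poch} is an Euler equation with simple exponents. Hence $\sigma$ is $C/t$ plus a polynomial. The polynomial vanishes, because the conjugate function $\tau$ tends to zero at infinity. On the real path $|\sigma|=1$, so $|u-z_0|=|C|$ and the path is circular.

\textbf{Step 4: the case of irrational $\gamma$.} By Step~3 we may assume $\gamma>0$. By \eqref{eq:product}, either $\xi=1$ or $\xi$ is irrational. The half-integer exponents would dominate if they were present, so
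\[
\sigma=t^{e_0}A(t)+B(t),\qquad e_0=k\gamma-\tfrac32,
\]
with $A,B$ holomorphic and $A(0)\ne0$. Let $w=v-v_0$ be the termwise primitive of $\sigma^2$.

Suppose $\xi=1$, so that $e_0>0$ and $B(0)\ne0$. Rescale $\sigma,\tau,w$ by constants, preserving \eqref{eq:recip}, so that $B(0)=1$. Put $X=A(0)t^{e_0}$. We compute with power series in $t$ and $X$, whose monomials are distinct powers of $t$. Modulo $t$,
\[
\sigma\equiv1+X,\qquad \frac wt\equiv1+\frac{2X}{e_0+1}+\frac{X^2}{2e_0+1}.
\]
The function $\tau$ has the form $w^{e_1}A_1(w)+B_1(w)$, with $A_1,B_1$ holomorphic, $e_1>0$ irrational, and either $A_1=0$ or $A_1(0)\ne0$. Comparing the lowest non-integer powers of $t$ in $\tau=1/\sigma$ gives $e_1=e_0$ and $A_1(0)=-A(0)$. Reducing modulo $t$, we obtain
\[
\frac1{1+X}=1-X\Bigl(1+\frac{2X}{e_0+1}+\frac{X^2}{2e_0+1}\Bigr)^{e_0}.
\]
The coefficient of $X^2$ is positive on the left and negative on the right, a contradiction.

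Suppose $\xi$ is irrational, so that $e=e_0$. If $\sigma=Ct^e$, the path is circular as before. Otherwise $\sigma=Ct^e(1+ct^\nu+o(t^\nu))$ with $c\ne0$ and $\nu>0$. Here $\nu=l+l'e$ with integers $l\ge0$ and $l'\in\{0,-1\}$. Integration gives
\[
w=\frac{C^2}{\xi}t^\xi\Bigl(1+\frac{2c\xi}{\xi+\nu}t^\nu+o(t^\nu)\Bigr),\qquad
\tau=C_1w^{e^*}\Bigl(1-\frac{c(1+\nu)}{\xi+\nu}t^\nu+o(t^\nu)\Bigr).
\]
So the second term of $\tau$ has exponent $e^*+\nu/\xi$. By \eqref{eq:exponents}, this lies in $e^*+\Z$ or in $\frac12\Z$. Since $e$ is irrational, these alternatives mean $l'=2l$ and $l'=2l+1$, respectively. The first gives $\nu=0$ and the second is impossible.
\end{proof}

\subsection{Absence of invariant algebraic curves}
The circle needs a separate argument. We use Puiseux expansions at infinity, as is done for Li\'enard systems in \cite{Demina}.

\begin{lemma}[the circle]\label{lem:circle}
Let $u=e^{is}$ and $n>0$.
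\begin{enumerate}
\item[\textup{(a)}] Along a non-constant complex solution of \eqref{eq:polar}, the functions $\rho$ and $Q=e^{i\zeta}$ are algebraically independent over $\C$.
\item[\textup{(b)}] For a constant $\Lambda\ne0$, the equation $DG=\Lambda G$ has no nonzero solution in $\M[\alpha,\beta]$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If one of $\rho,Q$ is constant, so is the other. So suppose that $r=i\rho$ is a non-constant algebraic function of $Q$. By \eqref{eq:polar},
\[
(2r-Q+Q^{-1})\,Q\frac{dr}{dQ}=r\,(Q+Q^{-1}-2n).
\]
The function $r$ has a pole. It cannot lie over a finite nonzero $Q$, where the left side would be more singular than the right. By the symmetry $(r,Q)\mapsto(-r,1/Q)$, we may place it over $Q=\infty$. Comparing leading terms gives $r\sim Q$. Write $r=Q-2n+w$ with $w=o(Q)$. Then
\[
\bigl(Q+o(Q)\bigr)Q\frac{dw}{dQ}+(Q+2n-Q^{-1})w=4n^2-2nQ^{-1}.
\]
Thus $w\ne0$, say $w\sim cQ^e$. If $e\ne-1$, the left side is asymptotic to $c(e+1)Q^{e+1}$. If $e=-1$, it tends to zero. In neither case does it tend to $4n^2$.

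(b) The rotation field $\partial_s+\frac i2(\alpha\partial_\alpha-\beta\partial_\beta)$ commutes with $D$, so it acts on the finite-dimensional space of solutions of bounded degree. An eigenvector has the form $e^{cs}G_0(\alpha e^{-is/2},\beta e^{is/2})$, where $G_0$ has constant coefficients. It has positive degree because $\Lambda\ne0$. The axes $\alpha=0$ and $\beta=0$ are not invariant. Hence the zero set of $G_0$ gives an invariant algebraic curve in the variables $\rho=\alpha\beta$ and $Q=\Phi\beta/\alpha$. Since \eqref{eq:polar} has only finitely many equilibria in these variables, this contradicts (a).
\end{proof}

\begin{theorem}\label{thm:darboux}
Under \textup{(H)}, there is no Darboux polynomial.
\end{theorem}
\begin{proof}
Take $G$ as in Lemma~\ref{lem:normal}. Its degree $M$ in $\beta$ equals its degree in $\alpha$, so $M>0$. Let $f,h$ be as in Lemma~\ref{lem:leading}, and put $F=\deg f$ and $c=\Lambda+nM$. If $c\ne0$, then \eqref{eq:key} holds with $\gamma=-n/c$. The path is not straight, so Lemma~\ref{lem:key} gives $c\le0$, and hence $\Lambda<0$. By Lemma~\ref{lem:circle}(b), applied after a similarity, the path is not circular.

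\emph{Irrational $n$.} By \eqref{eq:lowest}, $M\ge m$ and $c=n(M-m)+m_+-m_-$. If $c<0$, then $m_+\ne m_-$, so $\gamma$ is irrational, contrary to Lemma~\ref{lem:key}. Hence $c=0$, which forces $M=m$ and $m_+=m_-$.

Suppose $F>0$. By \eqref{eq:second}, $\partial_\alpha h$ vanishes at $\alpha=0$, so $h^*=-\partial_\alpha h/(2n\alpha)$ is a polynomial. In the coordinates $(s,z)$ we have $\Delta=2\alpha\partial_s$ and $h^*=\partial_zh/n$. Dividing \eqref{eq:second} by $2\alpha$ and differentiating in $z$ gives $\Delta h^*=f'-2\alpha^2f''$. This is \eqref{eq:key} for $f'$ with $\gamma=-1$, a contradiction.

If $F=0$, then $g_{0m}$ is a nonzero constant, and so is $g_{m0}$. Their ratio is $\pm\Phi^m$ by \eqref{eq:lowest}. Thus $\Phi$ is constant, again a contradiction.

\emph{Closed paths.} Let $L$ be the length of the path. The operation $G\mapsto G(s+L)-G(s)$ preserves the equation $DG=\Lambda G$ and lowers the total degree. Replacing $G$ by its last nonzero iterate, we may assume that $G$ is periodic. Its total degree $d$ is even, and it is positive because $\Lambda<0$. Redefine $M,f,F,c$ for this $G$.

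Integrate \eqref{eq:rec} over a period for $k+l=d$. Since $\oint\Phi\,ds=\oint\sigma\,ds=0$, we obtain $\Lambda=-nd$. If $M<d$, then $\gamma=1/(d-M)$, and $d\ge M+2F$ gives $F\gamma\le1/2$. This contradicts Lemma~\ref{lem:key}.

Hence $M=d$, and we may take $g_{0d}=1$. For $(k,l)=(0,d)$, equation \eqref{eq:rec} gives $g_{1,d-1}=0$. For $(1,d-1)$, $(2,d-2)$ and $(0,d-2)$ it then gives
\[
2g'_{0,d-2}=-2g_{2,d-2}\Phi-d\,\sigma,\qquad 2g'_{1,d-3}=-3g_{3,d-3}\Phi,\qquad \Phi g_{1,d-3}=-2ng_{0,d-2}.
\]
Therefore, for some constants $c_j$,
\begin{equation}\label{eq:special}
(c_1u+c_2)\Phi=\bar u+c_3u+c_4 .
\end{equation}
Here $(c_1,c_2)\ne(0,0)$, because the path is not straight. Taking moduli gives $|c_1u+c_2|^2=|\bar u+c_3u+c_4|^2$ on the path.

If this is not an identity in the plane, the path lies on a conic and is therefore a non-circular ellipse. Then \eqref{eq:special} makes $\Phi$ a rational function of $\lambda$, contrary to \eqref{eq:ellipse}. If it is an identity, the coefficient of $u^2$ gives $c_3=0$. After a translation $c_4=0$, and then $c_2=0$. Now $(c_1u^3)'=3|u|^2$, which is impossible for a periodic non-constant $u$.
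\end{proof}

\subsection{Explicit solutions}
For a pursuit curve $z_j$, let $\alpha_j,\beta_j\in\M$ be the corresponding solution of the system defined by $\delta$.

\begin{theorem}[irreducibility]\label{thm:irred}
Assume \textup{(H)}, and let $K$ be a differential field. If a pursuit curve is not algebraic over $K$, its two coordinates are algebraically independent over every explicit extension of $K$. In particular, every explicit pursuit curve is exceptional. For each $n$, there are at most countably many exceptional pursuit curves on a given interval.
\end{theorem}
\begin{proof}
Over any differential field, the pair $(\alpha_1,\beta_1)$ has transcendence degree $0$ or $2$. Indeed, in degree $1$ its ideal of relations would be generated by one polynomial $G$. Differentiating the relation shows that $DG$ lies in this ideal, contrary to Theorem~\ref{thm:darboux}. A step of kind (1) lowers the transcendence degree by at most one, so it preserves the value $2$.

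Consider a step of kind (2), and suppose that $\alpha_1,\beta_1$ are independent over $K$ but algebraic over $K(X)$. We may replace $K$ by a countable differential subfield that contains the entries of $A$ and has the same two properties. Choose a constant complex matrix $C$ whose entries are algebraically independent over the countable field $K(X,\alpha_1,\beta_1)$. The entries of $XC$ are then independent over that field too. So $\alpha_1,\beta_1$ remain independent over the differential field $K(XC)$. Adjoining the entries of $C$ one at a time uses only steps of kind (1), and it produces a field containing $X$. This is a contradiction.

Finally, an exceptional curve is algebraic over the countable field $\mathbb Q(i,n,u,v,\Phi,\Phi',\dots)$ extended by finitely many constants. By the first paragraph it is algebraic over that countable field itself.
\end{proof}

\subsection{Algebraic independence}
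\subsubsection{Continuation around a movable branch point}
In the coordinates $(s,\alpha,\varepsilon)$, with $\varepsilon=1/\beta$,
\[
\beta^{-1}D=2\alpha\,\partial_s+(\Phi-n\alpha\varepsilon)\,\partial_\alpha+\varepsilon^2(n-\sigma\alpha\varepsilon)\,\partial_\varepsilon .
\]
This field is holomorphic and transverse to $\{\alpha=0\}$ for all $\varepsilon\in\C$. On each orbit, $s$ has a non-degenerate critical point at $\alpha=0$. Exchanging the two nearby points of an orbit that have the same $s$ defines a holomorphic involution $\iota$ near $\{\alpha=0\}$. It preserves $\delta$.

\begin{lemma}\label{lem:iota}
If the path is not straight, no germ of $\beta\circ\iota$ at a point of $\{\alpha=0\}$ is algebraic over $\M(\alpha,\beta)$.
\end{lemma}
\begin{proof}
We have $\varepsilon\circ\iota=\varepsilon+O(\varepsilon^2)$, so $\beta\circ\iota-\beta$ is holomorphic at $\varepsilon=0$. Let $I(s,\alpha)$ be its value there. On $\varepsilon=0$ the function $z=u-\alpha^2$ is constant along orbits, so $\alpha\circ\iota=-\alpha$. Since $\delta\beta=\sigma/(2\beta)-n/(2\alpha)$, applying $2\alpha\delta$ and setting $\varepsilon=0$ gives $\Delta I=2n$.

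An algebraic relation for $\beta\circ\iota$ would continue analytically along $\{\alpha=0\}$ and make $I$ algebraic over $\M(\alpha)$. The mean of the conjugates of $I$ would then be an element $I_0\in\M(\alpha)$ with $\Delta I_0=2n$.

At a pole $\alpha=A(s)$ of $I_0$, the operator $\Delta$ raises the order of the pole unless $2AA'=\Phi$. So $u-A^2$ is constant at each pole, and $f(z)I_0$ is a polynomial in $\alpha$ for some nonzero $f\in\C[z]$. Then $h=f(z)I_0/(2n)$ satisfies \eqref{eq:key} with $\gamma=0$, and the path is straight.
\end{proof}

\subsubsection{Finite coverings}\label{sec:cover}
Let $k$ be a finite extension of $K(\alpha,\beta)$ in which $K$ is algebraically closed. We use the following consequence of the purity of the branch locus and of the simple connectedness of the affine plane in characteristic zero \cite{SGA}:
\begin{itemize}
\item[(S)] If $k$ is unramified over every irreducible polynomial of $K[\alpha,\beta]$, then $k=K(\alpha,\beta)$.
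\end{itemize}

For $s$ in a small complex disc $U$, the integral closure of $K[\alpha,\beta]$ in $k$ defines a finite branched covering of $U\times\C^2$. Consider a divisor of this covering lying over $B=0$, where $B\in K[\alpha,\beta]$ is irreducible, and let $e$ be its ramification index. Under (H), Theorem~\ref{thm:darboux} shows that $D$ is transverse to $B=0$ at a generic point.

Let $s_0$ be the time at which a nearby orbit meets $B=0$. Along the orbit, $s-s_0$ vanishes to order $\mu$, where $\mu=2$ if $B$ is $\alpha$ or $\beta$, and $\mu=1$ otherwise. Lifting a flow box gives local coordinates $(x_1,x_2,x_3)$ on the covering such that
\begin{equation}\label{eq:box}
x_2,\ x_3\text{ are constant on orbits},\qquad s=s_0(x_2,x_3)+x_1^{\mu e}.
\end{equation}
The local deck transformations multiply $x_1$ by the $e$-th roots of unity.

\begin{theorem}[independence]\label{thm:indep}
Let $z_1,\dots,z_r$ be distinct pursuit curves of one evader on a common interval, with speed ratios $n_1,\dots,n_r$ each satisfying \textup{(H)}. If none of them is algebraic over a differential field $K$, then their $2r$ coordinates are algebraically independent over every explicit extension of $K$.
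\end{theorem}
\begin{proof}
By Theorem~\ref{thm:irred}, the hypothesis passes to explicit extensions, so it is enough to prove independence over $K$. It is also enough to treat $r=2$. That case shows that none of $z_2,\dots,z_r$ is algebraic over $K(\alpha_1,\beta_1)$, and induction then applies.

Suppose that $\alpha_1,\beta_1,\alpha_2,\beta_2$ are dependent. By Theorem~\ref{thm:irred}, the field $k$ they generate over $K$ is a finite extension of each of the rational function fields $K(\alpha_j,\beta_j)$. Replace $K$ by its algebraic closure in $k$. The derivation $d/ds$ of $k$ extends the derivations $\delta$ of both subfields.

\textbf{Step 1: integrality.} Take a divisor over the $(\alpha_1,\beta_1)$-plane. By \eqref{eq:box}, along a generic orbit through it, $\alpha_2$ and $\beta_2$ are Puiseux series in $s-s_0$. By Lemma~\ref{lem:poles} they have no pole on the divisor. Hence they are integral over $K[\alpha_1,\beta_1]$. By symmetry, the two rings $K[\alpha_j,\beta_j]$ have the same integral closure in $k$. We thus have one space with two finite maps $\pi_1,\pi_2$ to $U\times\C^2$, and each divisor lies over a curve in both planes.

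\textbf{Step 2: ramification.} For a given divisor, let $e_j,\mu_j$ be the numbers in \eqref{eq:box} for $\pi_j$. The orbits and the function $s$ are the same for both maps. So $\mu_1e_1=\mu_2e_2$, and the same coordinates serve for both. The map $(\pi_1,\pi_2)$ is generically injective, so $e_1$ and $e_2$ are coprime. Therefore $(e_1,e_2)$ is $(1,1)$, $(2,1)$ or $(1,2)$.

In the case $(2,1)$ we have $\mu_2=2$. By reflection we may assume that the divisor lies over $\alpha_2=0$. The map $x_1\mapsto-x_1$ preserves $s$ and the orbits, so it is the involution $\iota$ in the local coordinates $(s,\alpha_2,\beta_2)$. It is also a deck transformation of $\pi_1$. Hence $\beta_2\circ\iota$ satisfies the same equation over $K(\alpha_1,\beta_1)$ as $\beta_2$. It is therefore algebraic over $K(\alpha_2,\beta_2)$, contrary to Lemma~\ref{lem:iota}. The case $(1,2)$ is symmetric.

\textbf{Step 3: conclusion.} By (S), $K[\alpha_1,\beta_1]=K[\alpha_2,\beta_2]$. Since $\mu_1=\mu_2$ for every divisor, $\alpha_1\beta_1$ and $\alpha_2\beta_2$ have the same prime factors. So $(\alpha_2,\beta_2)$ equals $(A\alpha_1,B\beta_1)$ or $(A\beta_1,B\alpha_1)$, with $A,B\in K$.

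Substitute this in $(\alpha_2^2)'=\Phi-n_2\alpha_2/\beta_2$ and compare coefficients in $\alpha_1,\beta_1$. In the first case $A^2=1$, so $z_2=z_1$. In the second, $A$ is constant and $A^2\sigma=\Phi$, so the path is straight. Both are excluded.
\end{proof}

\subsection{First integrals}
Theorem~\ref{thm:irred} concerns formulas for $z(s)$. The next theorem excludes an implicit solution of the form $H(s,x,y)=\text{constant}$ with $H$ built by quadratures.

\begin{theorem}\label{thm:integral}
Under \textup{(H)}, there is no Liouvillian first integral.
\end{theorem}
\begin{proof}
Call a pair of $1$-forms $(\omega,\eta)$ in $s,\alpha,\beta$ \emph{admissible} if
\[
\omega\ne0,\qquad\omega(D)=0,\qquad d\omega=\eta\wedge\omega,\qquad d\eta=0 .
\]
A first integral $H$ gives the admissible pair $(dH,0)$.

\textbf{Step 1: algebraic coefficients.} This is the descent argument of \cite{Aziz}, repeated for our base field. Let $k$ be a field containing $\M(\alpha,\beta)$ and closed under the partial derivatives. Suppose that an admissible pair is algebraic over $k(t)$, where $t$ is transcendental and $dt$ is $\theta$ or $t\theta$, with $\theta$ closed and defined over $k$. Expand the pair in decreasing fractional powers of $t$, with coefficients algebraic over $k$.

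After dividing $\omega$ by a power of $t$ and adjusting $\eta$, its leading term $\omega_0$ has degree zero. Note that $d$ does not raise the degree in $t$. If $\eta$ has no term of positive degree, the terms of degree zero form an admissible pair.

Otherwise let $\eta_bt^b$, with $b>0$, be the leading term of $\eta$. Then $\eta_b\wedge\omega_0=0$, so $\eta_b(D)=0$. The equation $d\eta=0$ shows that $(\eta_b,0)$ is admissible if $dt=\theta$, and $(\eta_b,-b\theta)$ is admissible if $dt=t\theta$. Descending the tower gives an admissible pair algebraic over $\M(\alpha,\beta)$.

\textbf{Step 2: rational coefficients.} The ratios of the coefficients of $\omega$ generate a finite extension of $\M(\alpha,\beta)$. After shrinking the interval, we may assume that $\M$ is algebraically closed in it. The Lie derivative satisfies $L_D\omega=\eta(D)\omega$. So in the coordinates \eqref{eq:box}, $\omega$ is proportional to a form in $x_2,x_3$ alone. Its direction is fixed by the local deck transformations, and the extension is therefore unramified.

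By (S), a multiple of $\omega$ has coprime coefficients in $\M[\alpha,\beta]$. Use this multiple, adjust $\eta$ accordingly, and replace $\eta$ by the mean of its conjugates. Then $\eta$ is rational as well.

\textbf{Step 3: the contradiction.} By coprimality, $\eta(D)$ is a polynomial. Its degree in each of $\alpha,\beta$ is at most one, because $L_D$ raises these degrees by at most one. The form $L_D\eta=d(\eta(D))$ is also polynomial. A pole of $\eta$ along an irreducible curve $B=0$ would give $L_D\eta$ a pole of higher order, since $B\nmid DB$. Hence $\eta=dg$ with $g\in\M[\alpha,\beta]$.

If $g$ had degree $M\ge2$ in $\beta$, Lemma~\ref{lem:leading} with $\Lambda=0$ would give \eqref{eq:key} with $\gamma=-1/M$, contrary to Lemma~\ref{lem:key}. The same holds for $\alpha$, so $g=g_0+g_1\alpha+g_2\beta+g_3\alpha\beta$. The coefficients of $\beta^2$, $\alpha^2\beta$ and $\alpha\beta^2$ in $Dg$ show that $g_3=0$ and that $g_1,g_2$ are constant.

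The closed form $e^{-g}\omega$ now equals $d(e^{-g}G)$ for some $G\in\M[\alpha,\beta]$. For $g_1=g_2=0$, this is integration of polynomials. If, say, $g_1\ne0$, choose $G$ to match the $d\alpha$ component. The coefficients of the closed remainder are then independent of $\alpha$ and are polynomials times $e^{-g}$, so they vanish.

It follows that $DG=(Dg)G$. By Theorem~\ref{thm:darboux}, $G$ is a nonzero element of $\M$, so $Dg$ is a multiple of $\alpha\beta$. This gives $g_1\Phi=ng_2$, and hence $g_1=g_2=0$. Then $\omega$ is a multiple of $ds$, and $\omega(D)=0$ forces $\omega=0$.
\end{proof}

\subsection{The ellipse and the circle}

\begin{theorem}\label{thm:ellipse}
Let $n>0$. An ellipse with $a>b>0$ has no exceptional pursuit curve. For a circle of radius $a$, an exceptional pursuit curve exists only if $n<1$, and it is Hathaway's solution $\rho=a\sqrt{1-n^2}$, $\zeta=\arccos n$.
\end{theorem}
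\begin{proof}
In both cases $K_E$ is algebraic over $\C(\lambda)$. For the circle, Lemma~\ref{lem:circle}(a) shows that an exceptional curve is an equilibrium of \eqref{eq:polar}, which proves the assertion. Assume from now on that $p>q>0$ and that an exceptional curve exists.

\textbf{Step 1: a finite set of branches.} Write $\tilde z=x-iy$. The pair $(z,\tilde z)$ is an algebraic function of $\lambda$, and it satisfies
\begin{equation}\label{eq:free}
dz\,d\tilde z=n^2\,du\,dv,\qquad Z\,d\tilde z=W\,dz,\qquad ZW\not\equiv0,
\end{equation}
where $Z=u-z$ and $W=v-\tilde z$. These conditions are preserved by analytic continuation and by the two symmetries
\[
(z,\tilde z)(\lambda)\mapsto-(z,\tilde z)(-\lambda),\qquad (z,\tilde z)(\lambda)\mapsto(\tilde z,z)(1/\lambda).
\]
These operations generate a finite set of branches, say $N$ of them. All sums below run over this set.

For either sign of $ds$, each branch satisfies \eqref{eq:ZW} with $T=dz/(n\,ds)$ and $\rho=Z/T$, by \eqref{eq:free}. Changing the sign of $Y$ changes the signs of $ds$, $\Phi$, $T$ and $\rho$. Sums of rational expressions in these quantities are rational functions on the elliptic curve $\mathcal E$ with coordinates $(\lambda,Y)$.

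\textbf{Step 2: behavior of the branches.} At a point of $\mathcal E$ with $\lambda\ne0,\infty$, equation \eqref{eq:ellipse} shows that $\Phi$ has order $0$ or $\pm\frac13$ in $s-s_0$. By Lemma~\ref{lem:poles}, all branches are finite there.

Over $\lambda=0,\infty$, the form $ds$ has a double pole without residue. So the branches are Puiseux series in $1/s$. Moreover $\Phi$ has a finite limit $\Phi_\infty\ne0$, and $\kappa=O(s^{-3})$.

If $T$ were unbounded, \eqref{eq:ZW} would make $Z$ comparable to $sT$ and $W$ comparable to $s$, contradicting $Z=T^2W$. Likewise $1/T$ is bounded. Thus $T$ has a limit $T_\infty\ne0$, and $Z=T^2W$ gives
\[
\Phi_\infty-nT_\infty=T_\infty^2\bigl(\Phi_\infty^{-1}-nT_\infty^{-1}\bigr).
\]
Hence $T_\infty=\pm\Phi_\infty$, and $(z,\tilde z)\sim\pm n(u,v)$.

\textbf{Step 3: sums over the branches.} Let $m$ be the sum of these signs at $\lambda=\infty$. By the second symmetry, the sum at $\lambda=0$ is also $m$. By Step~2, the sums of $z$, $\tilde z$ and $z^2$ are Laurent polynomials in $\lambda$, with poles of order at most $1$, $1$ and $2$. By the first symmetry, the first two are odd and the third is even. Their leading terms therefore give
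\[
\sum z=nmu,\qquad\sum\tilde z=nmv,\qquad\sum z^2=n^2Nu^2+\text{constant}.
\]
Differentiating,
\[
\sum T=m\Phi,\qquad\sum T^{-1}=m\sigma,\qquad\sum zT=nNu\Phi .
\]
Since $\rho'=\frac12(\Phi/T+\sigma T)-n$, we obtain $d\sum\rho=(m-nN)\,ds$. The form $ds$ is not exact on $\mathcal E$, because the perimeter of the ellipse is one of its periods. So $m=nN$ and $\sum\rho$ is constant. This constant changes sign with $Y$, so it is zero. We now have
\[
\sum\rho=0,\qquad\sum ZT=0,\qquad\sum Z=N(1-n^2)u .
\]
By \eqref{eq:ZW}, $(\rho Z)'=\frac32\Phi\rho+\frac12\sigma ZT-2nZ$. Summing gives
\begin{equation}\label{eq:final}
d\sum\rho Z=-2nN(1-n^2)\,u\,ds .
\end{equation}
Near $\lambda=0$ we have $Y=\pm\sqrt{pq}\,\bigl(1-\frac{p^2+q^2}{2pq}\lambda^2+\cdots\bigr)$, and therefore
\[
\operatorname*{Res}_{\lambda=0}\,u\,ds=\pm\sqrt{pq}\;\frac{p^2-q^2}{2p}\ne0 .
\]
The left side of \eqref{eq:final} has no residue. Hence $n=1$.

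\textbf{Step 4: equal speeds.} If $n=1$, then $m=N$. So every branch has $T/\Phi\to1$ and $\rho=o(s)$ over $\lambda=0,\infty$. Choose $\zeta\to0$ there. It is a nonzero Puiseux series, since $\kappa\not\equiv0$. Then $\zeta'=O(\zeta/s)=o(\zeta/\rho)$, and \eqref{eq:polar} gives $\zeta\sim\kappa\rho=o(s^{-2})$. Thus $\rho'=o(s^{-4})$, and $\rho$ is bounded.

The algebraic function $\rho^2=ZW$ now has no poles, so it is constant. Then $\cos\zeta\equiv1$ and $\kappa\equiv0$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:main}
Let the evader run around a non-circular ellipse. The coordinates of any finite number of distinct pursuit curves on a common interval, with arbitrary positive speed ratios, are algebraically independent over the explicit functions. No arc of a pursuit curve lies on an algebraic curve. The same holds for a circle, once Hathaway's solutions are omitted.
\end{corollary}
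\begin{proof}
Finitely many explicit functions lie in one explicit extension, so independence follows from Theorems~\ref{thm:indep} and~\ref{thm:ellipse}. If an arc lay on an algebraic curve, the field $\C(x,y)$ would have transcendence degree one, and the tangent line would be defined over it. The evader lies on this line and on the ellipse, so $u,v$ would be algebraic over $\C(x,y)$. The pursuit curve would then be exceptional.
\end{proof}

In particular, the corollary applies to the periodic solutions found in \cite{Yoshihara} for $a>b$ and $0<n<1$. Their separation $\rho(s)$ is not explicit either, since $\rho$ and $\rho'$ determine $z$ algebraically over $K_E$.

\section{Two Examples}\label{sec:examples}
For the straight path $u=s$, direct substitution in \eqref{eq:D} shows that $\alpha\pm\beta$ are Darboux polynomials and that
\[
(\alpha-\beta)^{1-n}(\alpha+\beta)^{1+n},\qquad \tfrac12(\alpha^2+\beta^2)+n\alpha\beta-(1-n^2)s
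\]
are first integrals. For $n\ne1$ they give Bouguer's solution. By Theorem~\ref{thm:integral}, when $n$ is irrational the straight line is the only regular real-analytic path with a Liouvillian first integral.

Theorem~\ref{thm:darboux} does not extend to all curved arcs with rational $n$. A branch of the cubic $\operatorname{Im}u^3=1$ has a unit-speed parametrization with $\Phi=v/u$. For $n=\frac12$,
\[
D(2\alpha^3-3u\alpha)=-3\alpha^3+\tfrac32u\alpha-3v\beta .
\]
Subtracting the reflected identity shows that $G=2\alpha^3-3u\alpha-2\beta^3+3v\beta$ satisfies $DG=-\frac32G$.

\section{Conclusion}
Hathaway's circle has no explicit counterpart on a non-circular ellipse. The limit cycle, like every other pursuit curve of such an ellipse, is neither algebraic nor explicit, and distinct pursuers satisfy no algebraic relation with explicit coefficients. For a general closed real-analytic path, the statements on explicit solutions and independence hold apart from at most countably many exceptional curves for each $n$, and no Liouvillian first integral exists.

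\section{Future Work}
Three questions are not settled here. The first is to classify the non-closed paths that have a Darboux polynomial for a rational $n$; the cubic above is one. The second is to determine which closed paths have exceptional pursuit curves. The third concerns other kinds of formula. We treat an individual trajectory as a function of time, and we do not exclude a representation by quadratures in an unrelated transcendental parameter. Nor do we decide whether a number such as the minimal separation along the limit cycle has a closed form in $a$, $b$ and $n$.

\end{document}
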